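# Decoding a Large Number of Gumbel-Max Variables: Tight Rates for Recovery and Similarity Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gumbel-Max sketch represents a nonnegative vector by $k$ sampled indices and stores no weights. The fraction of equal registers in two sketches estimates the probability Jaccard similarity $J$ with variance $J(1-J)/k$. We show that the same sketches give much better estimates to a decoder that also reads the shared noise, which we assume is fully random. For a normalized vector $v$ with $n^+$ positive elements, let $d_k(v)=\sum_i\min\{kv_i,1\}\le n^+$.

Our method, *DecodeGM*, recovers $v$ with expected $\ell_1$ error $O(d_k(v)/k)$ in expected time $O(k\ln^2k)$. It gives an unbiased estimate of $J$ with variance $O(\min\{J(1-J)/k,\ (d_k(u)+d_k(v))/k^2\})$. For sparse vectors, the error therefore falls as $1/k$ rather than $1/\sqrt k$. These rates are optimal up to constants among all sketches that are equally insensitive to small changes of the input: locally for recovery, and in the minimax sense for $J$.

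We also determine when Gumbel-Max sketches reveal the weighted Jaccard similarity of normalized vectors. For any small fixed additive error, $\Theta(\sqrt{n^+})$ registers are necessary and sufficient.

## 1 Introduction

The Gumbel-Max Trick draws an index from a nonnegative vector $v=(v_1,\dots,v_n)$ by running a race among its positive elements. Let $E_{ij}$ be independent $\mathrm{EXP}(1)$ variables, shared by all vectors. The *Gumbel-Max sketch* of $v$ has the $k$ registers

$$s_j(v)=\arg\min_{i:\,v_i>0}\frac{E_{ij}}{v_i},\qquad j=1,\dots,k.$$

Scaling $v$ does not change its sketch, so we normalize all vectors to sum to one. FastGM, due to Qi et al. [1], computes the sketch in expected time $O(k\ln k+n^+)$, which makes large $k$ affordable. We ask how much accuracy these $k$ registers can deliver.

**Probability Jaccard similarity.** Two sketches agree in a given register with probability [3]

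$$J_P(u,v)=\sum_{i:\,u_i,v_i>0}\frac1{\sum_l\max\{u_l/u_i,\ v_l/v_i\}}.$$

The *collision estimator* is the fraction of agreeing registers. Its variance $J_P(1-J_P)/k$ is the standard accuracy guarantee for the sketch [2, 4], and it is a main reason for using thousands of registers.

**Weighted Jaccard similarity.** Yang et al. [5] used the same sketch to estimate

$$J_W(u,v)=\frac{\sum_i\min\{u_i,v_i\}}{\sum_i\max\{u_i,v_i\}}.$$

As Qi et al. recount, the collision estimator was later shown to converge to $J_P$ instead [3]. This leaves open whether another estimator can extract $J_W$ from a short sketch.

**Vector recovery.** Sketches also serve as stored representations of their vectors, for example as node embeddings [6]. The registers are $k$ independent samples from $v$, and such samples alone allow a worst-case $\ell_1$ error of order $\sqrt{n^+/k}$ for $k\ge n^+$ [16].

Counting collisions or frequencies ignores the noise $E_{ij}$, although anyone who can produce a compatible sketch knows it. We use the noise in two ways. First, a decoder can sketch its own guess of $v$ and learn from the few registers in which the guess is wrong. Second, the noise value of a winning element is a noisy measurement of that element's weight.

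Our bounds use the *effective support size*

$$d_k(v)=\sum_i\min\{kv_i,1\}\le\min\{n^+,k\}.$$

Assuming fully random noise that is known to the decoder, we make three contributions.

- We recover $v$ from its unmodified sketch with expected $\ell_1$ error at most $30\,d_k(v)/k$ (Theorem 1). Up to a constant, no equally stable sketch does better near any vector with $\max_i v_i\le1-1/k$ (Theorem 4).
- For every fixed $\varepsilon>0$, we give an unbiased estimator of $J_P$ with variance $O((d_k(u)+d_k(v))/k^2)$. Its variance also never exceeds $1+\varepsilon$ times that of the collision estimator (Theorem 2). For $n^+$-sparse pairs with similarity near $J\in[1/k,1-1/k]$, the optimal mean squared error is $\Theta(\min\{J(1-J)/k,\ n^+/k^2\})$ (Theorem 5).
- We estimate $J_W$ within $\varepsilon$ from $e^{O(1/\varepsilon)}\sqrt{n^+}$ registers (Theorem 3). Every estimator needs $\Omega(\sqrt{n^+})$ registers already for error $0.03$ (Theorem 6).

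The gain for $J_P$ does not require $k$ to exceed the support size. If the sorted weights of both vectors are proportional to $i^{-a}$ for a fixed $a>1$, then $d_k=O(k^{1/a})$ in every dimension. The root mean squared error is then $O(k^{-1+1/(2a)})$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 develops the decoders, Section 5 evaluates them against lower bounds, and Section 6 concludes.

## 2 Related Work

### 2.1 Jaccard Similarity Estimation

Consistent weighted sampling [7, 8] has collision probability $J_W$. Moulton and Jiang [3] identified $J_P$ as the collision probability of the Gumbel-Max Trick, and Daliri et al. [9] studied it as a coupling without communication. FastGM [1] and ProbMinHash [4] accelerate the construction of the sketch. Some variants of ProbMinHash also lower the variance by making the registers dependent. We leave the sketch unchanged and replace only the estimator.

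Priority sampling [10] benefits from skewed weights, but it stores the weights of the sampled elements. The extended sketch of Zhang et al. [2] stores the winning values $E_{ij}/v_i$, which reveal those weights given the noise. We study the index-only sketch of [1, 3]. Our lower bounds do not apply to sketches that store exact weights or winning values.

### 2.2 Estimation with Known Randomness

Errors of order $1/k$ are familiar from realizable learning [11], consistent reconstruction of quantized signals [12], and one-bit compressed sensing [13]. The closest algorithmic idea is binary iterative hard thresholding [13, 14], which re-encodes a guess under known Gaussian measurements and corrects the mismatches. Our correction step is also a repeatedly improved control variate, in the spirit of Halton's sequential Monte Carlo [15]. We carry this approach over to coordinated samples and obtain an optimal bound for each weight profile.

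From independent samples without the noise, estimating $\ell_1$ distance to constant accuracy takes $\Theta(n/\ln n)$ samples [17]. For normalized vectors, this task is equivalent to estimating $J_W$. Our estimator of $J_W$ uses Fourier deconvolution [18]. Our lower bounds use Assouad's method [19] and max-stable random vectors [20].

## 3 Problem Formulation

The input vectors are fixed independently of the matrix $E=(E_{ij})$. A decoder receives one or two sketches and may read $E$. It is given neither the weights nor the supports.

For running times we use unit-cost real arithmetic and hash tables. We also assume that each row of $E$ can be listed in ascending order at constant cost per entry, as the generator in FastGM allows [1, 2]. We write $\mathbf e_i$ for the $i$-th unit vector. Note that $d_k(v)$ is nondecreasing in $k$ and that $d_1(v)=1$.

We use two known facts. The first is the standard property of an exponential race.

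**Fact 1.** The index $s_j(v)$ has distribution $v$. The winning time $T_j(v)=\min_iE_{ij}/v_i$ is $\mathrm{EXP}(1)$ and is independent of $s_j(v)$.

**Fact 2** ([3, Theorems II.1 and IV.5]). We have $P(s_j(u)=s_j(v))=J_P(u,v)$. With $\theta=\|u-v\|_1/2$,

$$J_W(u,v)=\frac{1-\theta}{1+\theta}\le J_P(u,v)\le1-\theta.$$

In particular,

$$P(s_j(u)\ne s_j(v))\le\|u-v\|_1.\tag{1}$$

## 4 Our Method

We begin with a small example and a single correction step. We then build the three decoders and bound their cost.

### 4.1 Basic Idea

Let $u=(1,0)$ and $v=(x,1-x)$, so that $J_P(u,v)=x$. Without the noise, the sketch of $v$ is $k$ tosses of a coin with bias $x$. However, $s_j(v)=1$ exactly when $E_{1j}/(E_{1j}+E_{2j})<x$. These thresholds are uniform and known to the decoder. They confine $x$ to an interval of expected length at most $2/(k+1)$.

In high dimension, we keep a guess $w$ and compare $s_j(w)$ with $s_j(v)$ on fresh registers. By (1), a good guess has few mismatches. The mismatches thus estimate $v-w$ with small variance, which produces a better guess.

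### 4.2 A Building Block of DecodeGM

For a normalized guess $w$ and a block $B$ of $m$ registers, define

$$z=w+\frac1m\sum_{j\in B}\big(\mathbf e_{s_j(v)}-\mathbf e_{s_j(w)}\big),\qquad \mathrm{Correct}(w,B)=\frac{z^+}{\|z^+\|_1},$$

where $z^+$ is the coordinatewise positive part of $z$.

**Lemma 1.** *Fix $w$ and a set $A$ containing its support. Then*

$$\mathbb E\,\|\mathrm{Correct}(w,B)-v\|_1\le\sqrt{\frac{2|A|\,\|w-v\|_1}{m}}+2\sum_{i\notin A}v_i.$$

*Proof.* The vectors $\mathbf e_{s_j(v)}-\mathbf e_{s_j(w)}$ are independent and have mean $v-w$. Each has squared Euclidean norm $2$ on a mismatch and $0$ otherwise. Hence $\mathbb Ez=v$, and (1) gives

$$\mathbb E\|z-v\|_2^2\le\frac{2\|w-v\|_1}{m}.$$

By Cauchy–Schwarz, $\mathbb E\sum_{i\in A}|z_i-v_i|$ is at most the first term of the claim. For $i\notin A$ we have $z_i\ge0$, so $\mathbb E|z_i-v_i|\le2v_i$.

It remains to check the normalization. Let $w'=\mathrm{Correct}(w,B)$. Since $\sum_iz_i=1$, we have $\|z^+\|_1\ge1$ and so $w'\le z^+$. The vectors $w'$, $z$ and $v$ all sum to one, and $v\ge0$. Therefore

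$$\|w'-v\|_1=2\sum_i(w'_i-v_i)^+\le2\sum_i(z_i-v_i)^+=\|z-v\|_1.\qquad\square$$

### 4.3 Our Method DecodeGM

DecodeGM applies the correction to blocks of doubling size.

- **Step 1:** Set $m=1$ and $w^{(1)}=\mathbf e_{s_1(v)}$.
- **Step 2:** While $2m\le k$, set $w^{(2m)}=\mathrm{Correct}(w^{(m)},\{m+1,\dots,2m\})$ and double $m$.
- **Step 3:** Return $\hat v=w^{(m)}$.

**Theorem 1.** *For every normalized $v$ and every power of two $m\le k$,*

$$\mathbb E\|w^{(m)}-v\|_1\le\frac{15\,d_m(v)}m.$$

*In particular, $\mathbb E\|\hat v-v\|_1\le30\,d_k(v)/k$.*

*Proof.* Write $d_m=d_m(v)$ and $\epsilon_m=\mathbb E\|w^{(m)}-v\|_1$. The claim holds for $m=1$ because $\epsilon_1\le2$.

The guess $w^{(m)}$ is supported on $A_m=\{s_1(v),\dots,s_m(v)\}$. Both depend only on the first $m$ columns of $E$. By Fact 1,

$$\mathbb E|A_m|=\sum_i\big(1-(1-v_i)^m\big)\le d_m,\qquad \mathbb E\sum_{i\notin A_m}v_i=\sum_iv_i(1-v_i)^m\le\frac{d_m}m.$$

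The second bound uses $x(1-x)^m\le\min\{x,1/m\}$.

Apply Lemma 1 conditionally on the first $m$ columns. Taking expectations and using Cauchy–Schwarz gives

$$\epsilon_{2m}\le\sqrt{\frac{2d_m\epsilon_m}{m}}+\frac{2d_m}m.$$

If $\epsilon_m\le15d_m/m$, the right side is at most $(\sqrt{30}+2)d_m/m\le15d_{2m}/(2m)$. This completes the induction. The last claim holds because the final $m$ exceeds $k/2$. $\square$

The proof uses only that the registers have independent randomness, have distribution $v$, and satisfy (1). Theorem 1 therefore also holds for the indices produced by consistent weighted sampling of normalized vectors.

### 4.4 Probability Jaccard Similarity

Fix a power of two $m\le k/4$ and put $\gamma=m/k$. Let $C_j$ be the indicator of $s_j(u)=s_j(v)$. We predict these indicators from decoded vectors, and we use the predictions only if they pass a test.

- **Step 1:** Run DecodeGM on the first $m$ registers of each sketch to obtain $\hat u$ and $\hat v$. For $j>m$, let $\hat C_j$ be the indicator of $s_j(\hat u)=s_j(\hat v)$.
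- **Step 2:** Among registers $m+1,\dots,2m$, let $X$ count those with $C_j\ne\hat C_j$. For $b\in\{0,1\}$, let $Y_b$ count those with $C_j=b$. Set $\chi=1$ if $X+1\le\gamma\min\{Y_0,Y_1\}$, and $\chi=0$ otherwise.
- **Step 3:** Return

$$\hat J=\chi J_P(\hat u,\hat v)+\frac1{k-2m}\sum_{j>2m}(C_j-\chi\hat C_j).$$

**Theorem 2.** *Let $J=J_P(u,v)$ and $D=d_k(u)+d_k(v)$. Then $\mathbb E\hat J=J$ and*

$$\mathrm{Var}(\hat J)\le\min\left\{(1+8\gamma)\frac{J(1-J)}k,\ \frac{40D}{\gamma^2k^2}\right\}.$$

*Proof.* Given the first $2m$ columns, each $\hat C_j$ with $j>2m$ has mean $J_P(\hat u,\hat v)$. The conditional mean of $\hat J$ is therefore $J$. If $J\in\{0,1\}$, then $\chi=0$ and $\hat J=J$ almost surely, so assume $0<J<1$.

Let $p$ be the probability that $C_j\ne\hat C_j$ in a fresh register, given the first $m$ columns. By (1), $p\le\|\hat u-u\|_1+\|\hat v-v\|_1$. Theorem 1 then gives $\mathbb Ep\le15D/m$. Since the conditional mean of $\hat J$ is constant,

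$$\mathrm{Var}(\hat J)\le\frac{\mathbb E\big[\chi p+(1-\chi)J(1-J)\big]}{k-2m}.\tag{2}$$

To analyze the test, consider $m$ i.i.d. pairs of indicators with means $a$ and $b>0$. Let $A$ and $B$ be their respective sums. The two indicators within a pair may be dependent. Then

$$\mathbb E\frac1{B+1}=\frac{1-(1-b)^{m+1}}{(m+1)b}\le\frac1{(m+1)b},\qquad \mathbb E\frac A{B+1}\le\frac ab.\tag{3}$$

For the second bound, expand $A$ as a sum. In its $j$-th term, remove the $j$-th indicator from $B$ and apply the first bound to the other $m-1$ pairs.

Now condition on the first $m$ columns. If $\chi=1$, then $\gamma Y_b/(X+1)\ge1$ for both values of $b$. Markov's inequality and (3) give

$$p\,P(\chi=1)\le\gamma\min\{J,1-J\}\le2\gamma J(1-J).$$

The first variance bound follows from (2), since $(1+2\gamma)/(1-2\gamma)\le1+8\gamma$.

If $\chi=0$, then $X+2\ge\gamma(Y_b+1)$ for some $b$. Hence

$$P(\chi=0)\le\frac{p+2/m}{\gamma}\left(\frac1J+\frac1{1-J}\right)=\frac{p+2/m}{\gamma J(1-J)}.$$

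Using $\gamma\le1/4$ and $D\ge2$, the numerator in (2) is at most

$$\mathbb Ep+\frac{\mathbb Ep+2/m}\gamma\le\frac{20D}{\gamma m}.$$

Since $k-2m\ge k/2$, the second bound follows. $\square$

Given $\varepsilon\in(0,1]$ and $k\ge8/\varepsilon$, choose $m$ so that $\varepsilon/16<\gamma\le\varepsilon/8$. The variance is then at most $(1+\varepsilon)J(1-J)/k$, and it is also $O(D/(\varepsilon k)^2)$. For smaller $k$, the collision estimator already satisfies both bounds.

### 4.5 Weighted Jaccard Similarity

We have $J_W=S/(2-S)$, where $S=\sum_i\min\{u_i,v_i\}$. Theorem 1 lets us estimate $S$ within $\varepsilon$ from $O(n^+/\varepsilon)$ registers. To use far fewer than $n^+$ registers, we observe that a winner $i=s_j(u)$ has noise value $E_{ij}=u_iT_j(u)$. The random factor $T_j(u)$ can be removed in expectation.

Let $m=\lfloor k/2\rfloor$ and $\iota=\sqrt{-1}$. For real $t$, define

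$$U_i(t)=\frac1m\sum_{\substack{j\le m\\ s_j(u)=i}}E_{ij}^{-1/2+\iota t},\qquad V_i(t)=\frac1m\sum_{\substack{m<j\le2m\\ s_j(v)=i}}E_{ij}^{-1/2+\iota t},$$

$$R(t)=\frac{\cosh\pi t}{\pi}\sum_iU_i(t)\overline{V_i(t)}.$$

- **Step 1:** Draw $q=\lceil100/\varepsilon^2\rceil$ independent values $t_1,\dots,t_q$ from the Cauchy density $\kappa(t)=2/(\pi(1+4t^2))$.
- **Step 2:** Compute $\frac1q\sum_{l:\,|t_l|\le1/\varepsilon}\mathrm{Re}\,R(t_l)$, and clip it to $[0,1]$ to obtain $\hat S$.
- **Step 3:** Return $\hat J_W=\hat S/(2-\hat S)$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $u,v$ be normalized vectors with at most $n^+$ positive elements each, and let $0<\varepsilon\le1$. If $k\ge Ce^{10/\varepsilon}\sqrt{n^+}$, then $\mathbb E|\hat J_W-J_W(u,v)|\le\varepsilon$.*

*Proof.* Only indices in the common support contribute to $R$, so we restrict all sums and vectors to those indices.

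*The mean.* By Fact 1, $\mathbb EU_i(t)=\Gamma(\frac12+\iota t)\,u_i^{1/2+\iota t}$, and likewise for $V_i$. The vectors $U$ and $V$ use disjoint columns, so they are independent. Since $|\Gamma(\frac12+\iota t)|^2=\pi/\cosh\pi t$,

$$r(t):=\mathbb ER(t)=\sum_i\sqrt{u_iv_i}\,(u_i/v_i)^{\iota t},\qquad|r(t)|\le1.$$

The characteristic function of $\kappa$ is $e^{-|x|/2}$, and $\sqrt{ab}\,e^{-|\ln(a/b)|/2}=\min\{a,b\}$. Thus $\int r(t)\kappa(t)\,dt=S$. The set $\{|t|>1/\varepsilon\}$ has $\kappa$-mass at most $\varepsilon/\pi$. It follows that

$$\mathbb E|\hat S-S|\le\frac\varepsilon\pi+\frac1{\sqrt q}+\sup_{|t|\le1/\varepsilon}\mathbb E|R(t)-r(t)|.\tag{4}$$

*The fluctuation.* Fix $t$ and put $\rho=\sqrt{n^+}/m\le1$. Form $U'$ and $V'$ from $U$ and $V$ by dropping the terms whose winning time is below $\rho$. Fact 1 gives

$$\mathbb E|U_i-U_i'|\le2\sqrt{\rho u_i},\qquad \max\{\mathbb E|U_i|,\mathbb E|U_i'|\}\le\sqrt{\pi u_i}.$$

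The same bounds hold for $V$ with $v_i$ in place of $u_i$. By independence and $\sum_i\sqrt{u_iv_i}\le1$,

$$\mathbb E|\langle U,V\rangle-\langle U',V'\rangle|\le4\sqrt{\pi\rho}.$$

Let $\Lambda=\int_\rho^\infty x^{-1}e^{-x}dx\le1+\ln(1/\rho)$. For any fixed complex vector $f$,

$$\mathrm{Var}\langle U',f\rangle\le\frac1m\sum_iu_i\cdot\frac{\Lambda}{u_i}|f_i|^2=\frac{\Lambda\|f\|_2^2}m,$$

and the same holds for $V'$. Moreover, $\|\mathbb EU'\|_2^2\le\pi$ and $\mathbb E\|V'\|_2^2\le\pi+n^+\Lambda/m$. Conditioning on $V'$ and using $1/m\le\rho$, we obtain

$$\mathrm{Var}\langle U',V'\rangle\le\frac\Lambda m\left(\pi+\frac{n^+\Lambda}m\right)+\frac{\pi\Lambda}m\le2\pi\Lambda\rho+\Lambda^2\rho^2.$$

The last term of (4) is therefore at most

$$e^{\pi/\varepsilon}\left(8\sqrt{\pi\rho}+\sqrt{2\pi\Lambda\rho}+\Lambda\rho\right)=O\big(e^{\pi/\varepsilon}\rho^{1/3}\big).$$

Because $10/3>\pi$, this is at most $\varepsilon/20$ when $C$ is large enough. Then (4) is less than $\varepsilon/2$. The map $x\mapsto x/(2-x)$ is $2$-Lipschitz on $[0,1]$, which proves the theorem. $\square$

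### 4.6 Complexity

**Time Complexity.** The main operation is to sketch a guess $w$ on a block $B$. The guess is independent of the columns in $B$ but depends on the other columns, so we bound this cost directly.

For $T=1,2,4,\dots$, continue listing each row $i$ in the support of $w$ up to the value $w_iT$. Stop once every column of $B$ has appeared. The listed entries then include all winners in $B$. The final $T$ is at most $1+2\max_{j\in B}T_j(w)$, which has expectation $O(\ln k)$.

Let $N_i(x)=|\{j:E_{ij}\le x\}|$ and $Q_i=\sup_{x\ge0}(N_i(x)-2kx)$. For a fixed $i$, the process $N_i$ is dominated by a Poisson process $\Pi$ of rate $k$. The maximal inequality for the martingale $2^{\Pi(x)}e^{-kx}$ gives $P(Q_i>a)\le2^{-a}$. Hence $\mathbb EQ_i\le2$.

The index $s_j(v)$ is independent of every column except $j$, and that column adds at most one to its count. So $\mathbb EQ_{s_j(v)}\le3$. Every guess is supported on such indices. The number of entries below the thresholds is thus at most $\sum_jQ_{s_j(v)}+2kT$, and each doubling of $T$ adds $O(k)$ overhead. One block therefore takes expected time $O(k\ln k)$.

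DecodeGM processes at most $\log_2k$ blocks, so it takes expected time $O(k\ln^2k)$, whatever $n$ and $n^+$ are. The same bound holds for $\hat J$, because $J_P(\hat u,\hat v)$ can be computed by sorting [3].

For $\hat J_W$, we list each winning row until all its winning columns have appeared. The same count applies, with $w$ equal to the input vector and $T$ its largest winning time. The expected total is $O(k\ln k+k/\varepsilon^2)$.

**Space Complexity.** Each decoder uses $O(k\ln k)$ words in expectation, including the listed entries.

## 5 Evaluation

We evaluate the decoders by proving lower bounds. These bounds allow unlimited computation and full access to the shared randomness.

### 5.1 Baseline

For the first two tasks, we compare against a broad class of sketches. Let $\mathcal S(v)$ be any summary of $v$ computed from shared randomness $\omega$. Call it *$k$-stable* if

$$P(\mathcal S(u)\ne\mathcal S(v))\le k\|u-v\|_1\quad\text{for all normalized }u,v.$$

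Every sketch whose $k$ registers each satisfy (1) is $k$-stable, whether or not the registers are independent. The class includes FastGM, ProbMinHash, and consistent weighted sampling of normalized vectors. We include any randomness of the decoder in $\omega$.

**Lemma 2.** *Let $v^\sigma$, for $\sigma\in\{-1,1\}^r$, be normalized vectors such that flipping one sign moves $v^\sigma$ by at most $1/(2k)$ in $\ell_1$. Let $\sigma$ be uniform and let $\mathcal S$ be $k$-stable. For each $h$, any guess of $\sigma_h$ from $(\mathcal S(v^\sigma),\omega)$ is wrong with probability at least $1/4$.*

*Proof.* Fix the other signs. With probability at least $1/2$, the two values of $\sigma_h$ give the same sketch. The guess is then wrong for one of them. $\square$

### 5.2 Vector Recovery

**Theorem 4.** *Let $k\ge3$, and let $v$ be normalized with $\max_iv_i\le1-1/k$. For every $k$-stable sketch and every decoder, there is a normalized $v'$ with $|v_i'-v_i|\le v_i/8$ for all $i$ on which the expected $\ell_1$ error is at least $d_k(v)/(128k)$.*

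*Proof.* Write $d=d_k(v)$. Make each element of weight at least $1/k$ its own group. Greedily pack the other elements into groups with mass in $[1/k,2/k)$, leaving less than $1/k$ unused. This produces at least $(d-1)/2$ groups, and the assumptions ensure that there are at least two. We can therefore form $r\ge\max\{1,(d-3)/4\}\ge d/8$ disjoint pairs of groups.

Put $\delta=1/(8k)$. To define $v^\sigma$, rescale the two groups of pair $h$ so that their masses change by $\sigma_h\delta$ and $-\sigma_h\delta$. Each weight changes by at most one eighth of its value. Flipping one sign moves the vector by $4\delta=1/(2k)$.

Guess $\sigma_h$ by choosing the alternative that is closer to the decoder's output on pair $h$. A wrong guess implies an error of at least $2\delta$ on that pair. By Lemma 2, the error averaged over $\sigma$ is at least $r\delta/2\ge d/(128k)$. $\square$

Throughout this neighborhood, $d_k(v')\le\frac98d_k(v)$. Theorem 1 is thus optimal up to a constant, even against a sketch and decoder designed for that neighborhood.

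### 5.3 Probability Jaccard Similarity Estimation

**Theorem 5.** *Let $n^+\ge3$ and $n\ge2n^+$, and let $J_0$ satisfy $\mu:=\min\{J_0,1-J_0\}\ge1/k$. For every $k$-stable sketch and every estimator $\tilde J$, there are normalized $u,v$ with at most $n^+$ positive elements each and $J_P(u,v)\in[J_0,J_0+\mu/2]$ such that*

$$\mathbb E\big(\tilde J-J_P(u,v)\big)^2\ge\frac1{3072}\min\left\{\frac\mu k,\frac{n^+}{k^2}\right\}.$$

*Proof.* Put $r=\min\{n^+-2,\lfloor k\mu\rfloor\}$, $\delta=1/(4k)$ and $c=2J_0/(1+J_0)$. The vector $u^\sigma$ has mass $c$ on one common element and mass $\delta$ on element $(h,\sigma_h)$ for each $h\le r$. Its remaining mass lies on one private element. That mass is nonnegative because $r\delta\le\mu/4\le1-c$. Define $v^\tau$ in the same way, with a different private element.

If $\sigma$ and $\tau$ agree in $a$ positions, then

$$f_\sigma(\tau):=J_P(u^\sigma,v^\tau)=\frac{c+a\delta}{2-c-a\delta}.$$

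The derivative of $x/(2-x)$ lies in $[1/2,2]$ on $[0,1]$. So $f_\sigma(\tau)$ lies in the stated interval, and each additional agreement raises it by at least $\delta/2$. For uniform $\tau$, this gives

$$\sigma_h\,\mathbb E_\tau[\tau_hf_\sigma(\tau)]\ge\delta/4.$$

Let $g(\tau)$ be the estimate computed from $\mathcal S(u^\sigma)$, $\mathcal S(v^\tau)$ and $\omega$. The number $\mathbb E_\tau[\tau_hg(\tau)]$ is determined by $\mathcal S(u^\sigma)$ and $\omega$. Flipping one sign moves $u^\sigma$ by $2\delta=1/(2k)$. By Lemma 2, $\sigma_h\mathbb E_\tau[\tau_hg(\tau)]\le0$ with probability at least $1/4$.

The functions $\tau\mapsto\tau_h$ are orthonormal. Bessel's inequality therefore gives

$$\mathbb E(g-f_\sigma)^2\ge\sum_{h=1}^r\mathbb E_{\sigma,\omega}\Big[\big(\mathbb E_\tau[\tau_h(g-f_\sigma)]\big)^2\Big]\ge\frac r4\left(\frac\delta4\right)^2=\frac r{1024k^2}.$$

Finally, $r\ge\min\{n^+,k\mu\}/3$, and some pair $(\sigma,\tau)$ attains at least the average error. $\square$

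On this interval $J(1-J)=\Theta(\mu)$, so Theorems 2 and 5 match up to constants.

### 5.4 Weighted Jaccard Similarity Estimation

The last lower bound is specific to Gumbel-Max sketches. It uses random inputs for which the weights and the noise exchange roles.

**Theorem 6.** *Let $k\le\sqrt n/12$. Consider algorithms that receive $E$ and the Gumbel-Max sketches of two normalized vectors in dimension $n$.*

1. *For all large $n$, no algorithm estimates $J_W$ within $0.03$ with probability at least $2/3$ on every pair.*
2. *For every $c\in(1,2)$ there is $\delta>0$ such that, for all large $n$, no algorithm distinguishes $1-J_W\le\delta$ from $1-J_W\ge c\delta$ with probability at least $2/3$ on every such pair.*

*Proof.* We construct two input distributions with different values of $J_W$ and nearly identical observations.

*The inputs.* Fix $t\in(0,1)$ and put $J'=(1-t)/(1+t)$. Consider two choices of three-element vectors $\alpha,\beta$, and write $\sum_b\max\{\alpha_b,\beta_b\}=1+\theta$.

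| Case | $\alpha$ | $\beta$ | $\theta$ |
|---|---|---|---|
| 0 | $(1-t,\ t,\ 0)$ | $(1-t,\ 0,\ t)$ | $t$ |
| 1 | $(1,\ 0,\ 0)$ | $(J',\ 1-J',\ 0)$ | $2t/(1+t)$ |

In both cases $J_P(\alpha,\beta)=J'$. Draw independent $Z_{ib}\sim\mathrm{EXP}(1)$ for $i\le n$ and $b\le3$, independently of $E$. Let $u$ and $v$ be the normalizations of

$$x_i=\max_b(\alpha_b/Z_{ib})^{1/3},\qquad y_i=\max_b(\beta_b/Z_{ib})^{1/3}.$$

The variables $x_i^{-3}$ and $y_i^{-3}$ are $\mathrm{EXP}(1)$, while $\max\{x_i,y_i\}^{-3}$ is exponential with rate $1+\theta$. By the law of large numbers, $\sum_i\max\{u_i,v_i\}\to(1+\theta)^{1/3}$ in probability. Consequently,

$$J_W(u,v)\to2(1+\theta)^{-1/3}-1.\tag{5}$$

Let $I_{jb}$ be the index $i$ that minimizes $E_{ij}^3Z_{ib}$, and let $M_{jb}$ be the minimum. Exchanging the minimizations over $i$ and $b$ shows that

$$s_j(u)=I_{j,\,\arg\min_bM_{jb}/\alpha_b},\qquad s_j(v)=I_{j,\,\arg\min_bM_{jb}/\beta_b}.\tag{6}$$

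*An ideal experiment.* Suppose that each register $j$ in (6) used its own independent copy $Z^{(j)}$ of $Z$. Condition on $E$, and let $\pi_j$ be the distribution proportional to $(E_{ij}^{-3})_i$.

By Fact 1, all the $I_{jb}$ and $M_{jb}$ are then independent. Each $I_{jb}$ has distribution $\pi_j$, and $M_{j1},M_{j2},M_{j3}$ are exponential with a common rate. By Fact 2, the two minimizers over $b$ in (6) coincide with probability $J'$.

Thus, with probability $J'$, register $j$ of both sketches holds one common draw from $\pi_j$. Otherwise the two sketches hold independent draws from $\pi_j$. The joint distribution of $E$ and the ideal sketches is therefore exactly the same in both cases.

*Coupling with the real experiment.* Assign row $i$ to the column $j(i)=\arg\min_jE_{ij}$, and set $Z_{ib}=Z^{(j(i))}_{ib}$. This $Z$ has the required distribution and is independent of $E$. The real and ideal values of $(I_{jb},M_{jb})$ agree whenever both minimizing rows are assigned to column $j$.

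Consider either of the two minimizing rows and call it $I$. It depends only on column $j$ and on an array independent of $E$. The other entries of row $I$ are hence fresh exponentials, so

$$P(j(I)\ne j)\le k\,\mathbb E[E_{Ij}].$$

Given that array, $I=s_j(w)$, where $w_i=g_i/\sum_lg_l$ and the $g_i^{-3}$ are its independent $\mathrm{EXP}(1)$ entries for this $b$. Fact 1 and Jensen's inequality give

$$\mathbb E[E_{Ij}]=\mathbb E\sum_iw_i^2\le n\,\mathbb E[g_1^2]\ \mathbb E\Big[\Big(\sum_{i\ge2}g_i\Big)^{-2}\Big]\le\frac{n\,\Gamma(1/3)\Gamma(5/3)}{(n-1)^2}\le\frac3n$$

for $n\ge10$.

There are $6k$ minimizing rows to consider, so the real and ideal sketches differ with probability at most $18k^2/n$. The real observations in the two cases are therefore within total variation distance $36k^2/n\le1/4$. No algorithm can identify a uniformly chosen case with probability above $5/8$.

*The two claims.* For $t=2/5$, the limits in (5) are $0.787\ldots$ and $0.720\ldots$, which differ by more than $0.06$. An estimator as in part 1 would identify the case with probability $2/3-o(1)$, a contradiction.

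As $t\to0$, the ratio of the two limiting values of $1-J_W$ tends to $2$. Choose $t$ so that this ratio exceeds $c$, and choose $\delta$ slightly above the smaller value. The same argument proves part 2. $\square$

The factor $2$ is sharp. Fact 2 gives $(1-J_W)/2\le1-J_P\le1-J_W$. For every fixed $c>2$, counting collisions therefore solves the problem in part 2 with $O(1/\delta)$ registers in any dimension.

## 6 Conclusions and Future Work

Read together with its noise, a Gumbel-Max sketch determines its vector to $\ell_1$ error $O(d_k/k)$. Two sketches determine their probability Jaccard similarity with variance $O((d_k(u)+d_k(v))/k^2)$. Both estimates take near-linear time, and both rates are optimal among $k$-stable sketches in the senses of Theorems 4 and 5. Weighted Jaccard similarity can also be estimated, but a small constant error requires $\Theta(\sqrt{n^+})$ registers.

We have not optimized the constants or run experiments, so the sketch sizes at which decoding helps in practice remain to be measured. We also do not know whether the factor $e^{O(1/\varepsilon)}$ in Theorem 3 is necessary.

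## References

[1] Y. Qi, P. Wang, Y. Zhang, J. Zhao, G. Tian, and X. Guan. Fast generating a large number of Gumbel-Max variables. *WWW*, 2020. arXiv:2002.00413.

[2] Y. Zhang, P. Wang, Y. Qi, K. Cheng, J. Zhao, G. Tian, and X. Guan. Fast Gumbel-Max sketch and its applications. arXiv:2302.05176, 2023.

[3] R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM Workshops*, 2018. arXiv:1809.04052.

[4] O. Ertl. ProbMinHash: A class of locality-sensitive hash algorithms for the (probability) Jaccard similarity. arXiv:1911.00675, 2019.

[5] D. Yang, B. Li, L. Rettig, and P. Cudré-Mauroux. HistoSketch: Fast similarity-preserving sketching of streaming histograms with concept drift. *ICDM*, 2017.

[6] D. Yang, P. Rosso, B. Li, and P. Cudré-Mauroux. NodeSketch: Highly-efficient graph embeddings via recursive sketching. *KDD*, 2019.

[7] S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. *ICDM*, 2010.

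[8] T. Christiani. DartMinHash: Fast sketching for weighted sets. arXiv:2005.11547, 2020.

[9] M. Daliri, C. Musco, and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.

[10] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.

[11] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[12] V. K. Goyal, M. Vetterli, and N. T. Thao. Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms. *IEEE Trans. Inf. Theory*, 1998.

[13] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory*, 2013.

[14] N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *FOCS*, 2022.

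[15] J. H. Halton. Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.*, 1962.

[16] Y. Han, J. Jiao, and T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inf. Theory*, 2015.

[17] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[18] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

[19] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

[20] L. de Haan. A spectral representation for max-stable processes. *Ann. Probab.*, 1984.
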